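# Trading storage for speed in subgradient methods for convex nondifferentiable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard dimension-free estimates for subgradient projection methods do not improve when several linearizations of the objective are stored. We show that storage can buy a better estimate. Let $L_f$ bound the subgradients, and let $L_d$ be their largest distance from the best $d$-dimensional subspace. Our method stores $m$ linearizations and one aggregate, and solves a convex subproblem exactly at each iteration. Given $\epsilon$ and a bound $\bar D$ on the distance to a solution, it finds an $\epsilon$-optimal point in $O((L_d\bar D/\epsilon)^2+m\ln(2+L_f\bar D/\epsilon))$ evaluations, where $d=\lfloor m/100\rfloor$. Neither the subspace nor $L_d$ need be known. For $d\ge1$, large dimension and small $\epsilon$, no deterministic method has a better worst-case order, whatever its storage. On a ball, a version with growing $m$ is optimal up to one logarithmic factor for every compact symmetric set of admissible subgradients. A simpler space dilation method, which needs a bound on $L_d$, has the leading constant $(m+1)/(m+1-d)$ for any $d\le m$.

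## 1 Introduction

We are concerned with the convex program

$$f^*=\min\{f(x):x\in S\} \tag{1.1}$$

in the setting of Kiwiel [Kiw93]. The set $S\subset\mathbb R^N$ is nonempty, compact and convex, and $f$ is convex and continuous on $S$. An *evaluation* at $x\in S$ returns $f(x)$ and a subgradient $g_f(x)\in\partial f(x)$ with $|g_f(x)|\le L_f$. We are given $x^1\in S$, an accuracy $\epsilon>0$, and $\bar D>0$ such that $|x^1-x^*|\le\bar D$ for some solution $x^*$. A point $x\in S$ is *$\epsilon$-optimal* if $f(x)-f^*<\epsilon$.

When $f^*$ is available, Polyak's method [Pol69]

$$x^{k+1}=P_S\big(x^k-(f(x^k)-f^*)g_f(x^k)/|g_f(x^k)|^2\big) \tag{1.2}$$

finds such a point within $Q^2+1$ evaluations, where $Q=L_f\bar D/\epsilon$. Kiwiel develops many extensions of (1.2) that retain boundedly many linearizations of $f$, and proposes them as a way of exchanging storage for speed. Yet their estimates (with $\bar D\ge\operatorname{diam}(S)$) are again of order $Q^2$. So is the estimate for the level method of [LNN95], which retains everything. In terms of $Q$ alone, nothing better is possible for large $N$ [NeY79]. We therefore ask: *what should replace $L_f$ in the estimate when $m$ linearizations may be stored?*

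Our answer is a Kolmogorov width. For a bounded set $G\subset\mathbb R^N$, let

$$L_d(G)=\min_{\dim U\le d}\ \sup_{g\in G}\ \operatorname{dist}(g,U),\qquad L_d=L_d(g_f(S)), \tag{1.3}$$

where $U$ ranges over linear subspaces. Thus $L_f\ge L_0\ge L_1\ge\dots\ge L_N=0$. We give a method that stores $m$ linearizations and one aggregate, and stops with an $\epsilon$-optimal point after at most

$$1200\,(L_d\bar D/\epsilon)^2+150\,m\ln(1+29Q)+3,\qquad d=\lfloor m/100\rfloor, \tag{1.4}$$

evaluations. It uses no information on $f^*$, $L_f$, $L_d$ or $U$. The $d$ worst directions cost only an additive logarithmic term, much as isolated large eigenvalues cost the conjugate gradient method only a few extra steps [AxL86].

For $m=1$, (1.4) has the order of the subgradient estimate. For $m=100N$, it has the order of Vaidya's cutting plane estimate [Vai96]. In between it can be far below both. For instance, if $L_d\le L_f(1+d)^{-p}$ with $p>0$, a suitable $m$ lowers $Q^2$ to $Q^{2/(2p+1)}$, up to a logarithmic factor and independently of $N$.

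We know of no earlier estimate of this form. The subgradient ellipsoid method [RoN23] combines the two classical regimes, but it keeps an $N\times N$ matrix and its estimate depends only on $N$ and $Q$; see also [OOC26]. The storage trade-offs of [BZJ23b] are likewise expressed through $N$ and $Q$. Full-matrix adaptive methods [DHS11] and sketched Newton methods [LACL16] do exploit the spectrum of the subgradients. However, they rest on regret bounds, which for Lipschitz objectives give order $\epsilon^{-2}$ even when $L_1=0$. When the difficult variables are known, one may nest a first-order method inside a cutting plane method, as in [GAG21], but the two counts then multiply.

Our method borrows the volumetric barrier and its deletion rule from [Vai96], a Euclidean regularization of this barrier from [LSW15], and aggregate linearizations from [Kiw93]. Cuts through the volumetric center were studied in [Ans98]. The new ingredient is an aggregation step that keeps the slacks of the stored linearizations large. This ties the size of the bundle to the widths (1.3).

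We proceed as follows. In §2 we show by example that several of the usual storage rules cannot yield (1.4). The algorithm is stated in §3 and analyzed in §4. Lower bounds are given in §5. A simpler method with a nearly optimal leading constant is the subject of §6, and §7 concludes.

As for notation, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, $P_S$ is the projection on $S$, and $B(x,r)$ is a closed ball. We write $t_+=\max\{t,0\}$, $|x|_M=\langle x,Mx\rangle^{1/2}$, and

$$\omega(t)=t-\ln(1+t)\ge0\quad\text{for } t>-1.$$

We use Ky Fan's inequality in the following form. If $W\succeq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, $\dim U\le d$, and $P$ is the orthogonal projector on $U^\perp$, then

$$\sum_{i>d}\lambda_i\le\operatorname{tr}(PW). \tag{1.5}$$

Arithmetic and subproblem solutions are assumed to be exact.

## 2 A difficulty with the usual storage rules

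Linearizations are commonly kept or dropped according to their Lagrange multipliers or their angles with the latest subgradient. Such rules may discard everything, even when only two directions are difficult.

**Example 2.1.** Let $N=3$, $S=B(0,2)$ and $0<\epsilon\le1/2$. With indices taken modulo 4, let

$$a^1=(1,0,\epsilon),\quad a^2=(0,1,\epsilon),\quad a^3=(-1,0,\epsilon),\quad a^4=(0,-1,\epsilon).$$

Put $r_j(x)=\langle a^j,x\rangle$ and $f=\max\{0,r_1,\dots,r_4\}$. Then $f^*=0$ and $L_2\le\epsilon$. Note that $r_j(x)+r_{j+2}(x)=2\epsilon x_3$ and $\langle a^j,a^{j-1}\rangle=\epsilon^2$.

Run (1.2) from $x^1=(2\epsilon,\epsilon,1)$. We claim that, as long as $x_3^k>0$,

$$r_{k-1}(x^k)=0,\qquad r_{k-2}(x^k)<0. \tag{2.1}$$

This holds for $k=1$. It implies $r_k(x^k)>2\epsilon x^k_3=r_{k+1}(x^k)$, so $g_f(x^k)=a^k$. Hence $x^{k+1}=x^k-\tau_ka^k$ with $\tau_k=f(x^k)/(1+\epsilon^2)$. The projection on $S$ is inactive because the norms decrease. Now $r_k(x^{k+1})=0$ and $r_{k-1}(x^{k+1})=-\epsilon^2\tau_k<0$, which proves the claim.

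Moreover, $f(x^1)=3\epsilon$ and $f(x^{k+1})=2\epsilon x_3^k-\epsilon^2\tau_k\le2\epsilon$. Thus $x_3$ falls by at most $3\epsilon^2$ per step, and

$$f(x^k)>2\epsilon x_3^k\ge\epsilon\quad\text{for all } k\le1/(6\epsilon^2).$$

Each $x^{k+1}$ satisfies the previous cut strictly. That cut therefore has multiplier zero in the projection on the last two cuts. Consequently, with level $f^*$ and unit stepsizes, the same sequence results from retaining the cuts with positive multipliers, and from two-cut aggregation [Kiw93, §12]. Since consecutive subgradients make acute angles, it also results from the conjugate subgradient rule of [CFM75].

## 3 The volumetric bundle algorithm

The method maintains four objects:

- a bundle of linearizations $f^j=f(x^j)+\langle g^j,\cdot-x^j\rangle$, $j\in J$, where $g^j=g_f(x^j)\ne0$;
- the best objective value $f_{\rm up}$ found so far;
- an affine aggregate $\psi$;
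- a weight $\mu>0$.

Define the slacks $s_j=f_{\rm up}-f^j$ and the open set $X=\{x:s_j(x)>0,\ j\in J\}$. For $x\in X$ let

$$a_j(x)=\frac{g^j}{s_j(x)},\qquad H(x)=\mu I+\sum_{j\in J}a_j(x)a_j(x)^T,\qquad w_j(x)=50\,\langle a_j(x),H(x)^{-1}a_j(x)\rangle .$$

Up to the factor 50, the *scores* $w_j$ are ridge leverage scores [AlM15]. Trial points will minimize

$$F=q+V,\qquad q(x)=\tfrac{\mu}{2}|x-x^1|^2+\psi(x),\qquad V(x)=25\ln\det(H(x)/\mu), \tag{3.1}$$

where $V=\infty$ outside $X$.

**Lemma 3.1.** *The function $V$ is convex and tends to $\infty$ at the boundary of $X$. For $x,y\in X$ we have $\nabla V(x)=\sum_jw_j(x)a_j(x)$ and*

$$V(y)\ge V(x)-\sum_{j\in J}w_j(x)\ln\big(s_j(y)/s_j(x)\big). \tag{3.2}$$

**Proof.** For $t\in\mathbb R^J$ let $v(t)=25\ln\det(I+\sum_je^{-2t_j}g^j(g^j)^T/\mu)$. By the Cauchy–Binet formula, the determinant equals

$$\sum_{E\subset J}c_E\exp\Big(-2\sum_{j\in E}t_j\Big),$$

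where $c_E\ge0$ is the Gram determinant of $\{g^j/\sqrt\mu\}_{j\in E}$ and $c_\emptyset=1$. So $v$ is convex and nonincreasing.

We have $V(x)=v(t)$ for the concave functions $t_j=\ln s_j(x)$, and at this point $\partial v/\partial t_j=-w_j(x)$. This gives the convexity of $V$ and its gradient, while (3.2) is the gradient inequality for $v$. The boundary behavior follows from $c_{\{j\}}>0$. □

In particular, $F$ has a unique minimizer on $S$ whenever $S\cap X\ne\emptyset$.

**Algorithm 3.2.**

**Step 0** (*Initialization*). Choose a capacity $m\ge1$. Set $J=\emptyset$, $\psi=0$, $\mu=1/\bar D^2$, $f_{\rm up}=\infty$ and $k=1$.

**Step 1** (*Trial point*). Let $F_k=\min_SF$, with $F_k=\infty$ if $S\cap X=\emptyset$. Stop if

$$F_k>\mu\bar D^2/2+25\sum_{j\in J}\ln\big(1+|g^j|^2/(\mu\epsilon^2)\big). \tag{3.3}$$

Otherwise let $x^k$ be the minimizer, and put $w_j=w_j(x^k)$.

**Step 2** (*Selection*). If some $w_j<1$, delete from $J$ one index with the least score and go to Step 6.

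**Step 3** (*Aggregation*). If $s_j(x^k)\le\epsilon/2$ for some $j\in J$, pick one such $j$, add

$$\frac{w_j}{2s_j(x^k)}\,\big(f^j-f_{\rm up}+\epsilon\big)$$

to $\psi$, and go to Step 6.

**Step 4** (*Weight increase*). If $|J|=m$, double $\mu$ and go to Step 6.

**Step 5** (*Evaluation*). Compute $f(x^k)$ and $g^k$, and replace $f_{\rm up}$ by $\min\{f_{\rm up},f(x^k)\}$. Stop if $g^k=0$. Otherwise add $k$ to $J$.

**Step 6.** Increase $k$ by 1 and return to Step 1.

Only Step 5 evaluates $f$, and $|J|\le m$ throughout. The inequality $\psi\le0$ is a surrogate of cuts at the levels $f_{\rm up}-\epsilon$, as in the fixed gap strategy of [Kiw93, Theorem 7.1].

The optimality condition at Step 1 reads

$$x^k=P_S\Big(x^1-\frac1\mu\Big[\nabla\psi+\sum_{j\in J}\frac{w_j}{s_j(x^k)}\,g^j\Big]\Big).$$

So the trial point has the form familiar from bundle methods, with a different choice of multipliers. No $N\times N$ matrix need be formed, since $V$ and the scores are determined by the slacks and the Gram matrix of the stored subgradients.

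The next result justifies the stopping test.

**Lemma 3.3.** *If Algorithm 3.2 stops, then $f_{\rm up}-f^*<\epsilon$.*

**Proof.** A stop at Step 5 gives $f_{\rm up}=f^*$. Suppose $f_{\rm up}-f^*\ge\epsilon$ at Step 1. Since $f^j(x^*)\le f^*$ and $f_{\rm up}$ never increases, we have $\psi(x^*)\le0$ and $s_j(x^*)\ge\epsilon$ for $j\in J$. Let $A$ have the columns $a_j(x^*)$. By Hadamard's inequality,

$$\det(H(x^*)/\mu)=\det(I+A^TA/\mu)\le\prod_{j\in J}\big(1+|g^j|^2/(\mu\epsilon^2)\big).$$

As $F_k\le F(x^*)$, (3.3) cannot hold. □

## 4 Efficiency

We shall estimate the change in $F_k$ caused by each of Steps 2–5. Fix an iteration $k$ at which the method does not stop, and write $x=x^k$, $a_j=a_j(x)$ and $H=H(x)$. For $y\in S$ let

$$u=y-x,\qquad u_j=-\langle a_j,u\rangle=s_j(y)/s_j(x)-1 .$$

Since $x$ minimizes $F$ on $S$ and $X$ is open, $\langle\nabla q(x)+\sum_jw_ja_j,u\rangle\ge0$. Hence

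$$q(y)\ge q(x)+\tfrac\mu2|u|^2+\sum_{j\in J}w_ju_j\qquad\forall y\in S. \tag{4.1}$$

Adding (3.2), we obtain

$$F(y)\ge F_k+\tfrac\mu2|u|^2+\sum_{j\in J}w_j\,\omega(u_j)\qquad\forall y\in S\cap X. \tag{4.2}$$

A superscript $+$ will mark objects after the update. Note that all $w_j\ge1$ at Steps 3–5.

**Lemma 4.1.** *After Step 5, $F_{k+1}\ge F_k+0.95$.*

**Proof.** Let $y\in S\cap X^+$; if there is no such point, then $F_{k+1}=\infty$. The old slacks have not increased, so $y\in X$. Also $0<s_k^+(y)\le-\langle g^k,u\rangle$, because $f_{\rm up}^+\le f(x)$. Therefore

$$H^+(y)\succeq H(y)+g^k(g^k)^T/\langle g^k,u\rangle^2 .$$

Take determinants and use $\langle g^k,u\rangle^2\le\langle g^k,H(y)^{-1}g^k\rangle\,|u|^2_{H(y)}$ to get

$$F^+(y)\ge F(y)+25\ln\big(1+1/|u|_{H(y)}^2\big),\qquad |u|^2_{H(y)}=\mu|u|^2+\sum_{j\in J}\frac{u_j^2}{(1+u_j)^2}. \tag{4.3}$$

We may thus assume that $F(y)<F_k+0.95$. Then (4.2) gives

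$$\tfrac\mu2|u|^2+\sum_j\omega(u_j)<0.95 .$$

Since $\omega(-5/6)=\ln6-5/6>0.95$, each $u_j>-5/6$.

Let $C=25/0.95$ and $\chi(t)=C\omega(t)-t^2/(1+t)^2$. Then

$$\chi'(t)=\frac t{1+t}\Big(C-\frac2{(1+t)^2}\Big).$$

So $\chi$ increases on $[0,\infty)$, and on $[-5/6,0]$ it first increases and then decreases. As $\chi(0)=0$ and $\chi(-5/6)>0$, we have $\chi\ge0$ on $[-5/6,\infty)$. Together with $C\ge2$, this yields $|u|^2_{H(y)}\le0.95\,C=25$. By (4.3),

$$F^+(y)\ge F_k+25\ln(26/25)\ge F_k+25/26>F_k+0.95 .\qquad\square$$

**Lemma 4.2.** *After a deletion at Step 2, $F_{k+1}\ge F_k-0.61$.*

**Proof.** Let $j$ be the deleted index, let $\sigma=w_j/50<1/50$, and let $i$ range over $J\setminus\{j\}$. With $H^+=H-a_ja_j^T$ we have $\det H^+=(1-\sigma)\det H$. Hence

$$F^+(x)=F_k+25\ln(1-\sigma)\ge F_k-25/49. \tag{4.4}$$

Put $v=(H^+)^{-1}a_j=H^{-1}a_j/(1-\sigma)$ and $c_i=\langle a_i,v\rangle$. Expanding $\langle v,H^+v\rangle$ and $\langle v,H^+u\rangle$ gives

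$$\mu|v|^2+\sum_ic_i^2=\frac\sigma{1-\sigma}\le\frac1{49},\qquad u_j=-\mu\langle v,u\rangle+\sum_ic_iu_i. \tag{4.5}$$

By the Sherman–Morrison formula, the new scores at $x$ are

$$w_i^+=w_i+c_ib_i,\qquad b_i=50\langle a_i,H^{-1}a_j\rangle,\qquad |b_i|\le\sqrt{w_iw_j}\le\sqrt{w_i}.$$

Let $p_i=w_i+w_jc_i$. Since $w_j\le w_i$ and $|c_i|\le1/7$, we have $p_i\ge6w_i/7>0$. Since $w_j\le\sqrt{w_j}\le\sqrt{w_i}$, we also have $|w_i^+-p_i|\le2|c_i|\sqrt{w_i}$.

Now take $y\in S\cap X^+$. Add (4.1) to inequality (3.2) for the reduced bundle, and eliminate $u_j$ by (4.5). The result is

$$F^+(y)-F^+(x)\ge\Big[\tfrac\mu2|u|^2-w_j\mu\langle v,u\rangle\Big]+\sum_i\Big[p_iu_i-w_i^+\ln(1+u_i)\Big].$$

The first bracket is at least $-\mu|v|^2/2$. For $p,r>0$,

$$\min_{t>-1}\{pt-r\ln(1+t)\}=r-p-r\ln(r/p)\ge-(r-p)^2/p ,$$

so the $i$th bracket in the sum is at least $-14c_i^2/3$. By (4.5),

$$F^+(y)-F^+(x)\ge-\frac{14}{3}\cdot\frac1{49}=-\frac2{21}.$$

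Combine this with (4.4), noting that $25/49+2/21<0.61$. □

**Lemma 4.3.** *After an aggregation at Step 3, $F_{k+1}\ge F_k+0.3$.*

**Proof.** At $y\in S\cap X$, the added term equals $\frac12w_j(\epsilon/s_j(x)-1-u_j)\ge\frac12w_j(1-u_j)$. By (4.2),

$$F^+(y)-F_k\ge w_j\big[(1+u_j)/2-\ln(1+u_j)\big]\ge1-\ln2>0.3 .\qquad\square$$

The widths enter only through the next lemma. It shows that, once $\mu$ is large, a bundle with large scores and large slacks cannot be full.

**Lemma 4.4.** *Suppose Step 4 doubles $\mu$, and let $d=\lfloor m/100\rfloor$. Then $\mu\le400L_d^2/\epsilon^2$ before the doubling, and $F_{k+1}\ge F_k-25m\ln2$.*

**Proof.** Here $|J|=m$, and $w_j\ge1$ and $s_j(x)>\epsilon/2$ for all $j\in J$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $W=\sum_ja_ja_j^T$, and let $U$ attain $L_d$ in (1.3). By (1.5),

$$\frac m{50}\le\operatorname{tr}(H^{-1}W)=\sum_i\frac{\lambda_i}{\mu+\lambda_i}\le d+\frac1\mu\sum_{j\in J}\operatorname{dist}(a_j,U)^2\le\frac m{100}+\frac{4mL_d^2}{\mu\epsilon^2}.$$

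This gives the first assertion. For the second, doubling $\mu$ does not decrease $q$. At each $y\in X$ it divides $\det(H(y)/\mu)$ by at most $2^m$, because $H(y)-\mu I$ has rank at most $m$. □

We can now establish the main estimate.

**Theorem 4.5.** *Let $d=\lfloor m/100\rfloor$, $Q=L_f\bar D/\epsilon$ and*

$$\bar n=1200\,(L_d\bar D/\epsilon)^2+150\,m\ln(1+29Q)+3 .$$

*Algorithm 3.2 stops with $f_{\rm up}-f^*<\epsilon$ after at most $\bar n$ evaluations and at most $3\bar n$ iterations.*

**Proof.** Consider an iteration $k$ that does not stop at Step 1. Let $n_f$, $n_s$, $n_a$ and $n_\mu$ count the evaluations, deletions, aggregations and doublings made before it. Then $n_s\le n_f$ and $2^{n_\mu}=\mu\bar D^2$. Since $F_1=0$, Lemmas 4.1–4.4 give

$$F_k\ge0.34\,n_f+0.3\,n_a-25m\ln(\mu\bar D^2).$$

As (3.3) fails, $F_k\le\mu\bar D^2/2+25m\ln(1+L_f^2/(\mu\epsilon^2))$. Therefore

$$0.34\,n_f+0.3\,n_a\le\mu\bar D^2/2+25m\ln(\mu\bar D^2+Q^2). \tag{4.6}$$

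By Lemma 4.4, $\mu\bar D^2\le\max\{1,800(L_d\bar D/\epsilon)^2\}$. In particular, $\mu\bar D^2+Q^2\le(1+29Q)^2$. So the right side of (4.6) is at most

$$\Gamma=\tfrac12+400(L_d\bar D/\epsilon)^2+50m\ln(1+29Q),$$

and $\bar n=3\Gamma+3/2$.

The number of evaluations up to and including iteration $k$ is at most $n_f+1\le3\Gamma+1\le\bar n$. Also $2n_f+n_a\le6\Gamma$ and $n_\mu\le\Gamma$, so $k\le1+7\Gamma$. Hence the method stops by iteration $2+7\Gamma\le3\bar n$, and Lemma 3.3 applies. □

**Remark 4.6.** Here are three applications, each with $m=100d$ and $d\ge1$.

(i) Let $f=f_0+f_1(A\,\cdot)$ with $\operatorname{rank}A\le d$. Suppose the subgradients have the form $g_0+A^Tg_1$ with $|g_0|\le L$. Then $L_d\le L$. For instance, the coefficient of an exact penalty for $d$ linear constraints enters only the logarithm, and the method need not be told how $f$ splits.

(ii) Let $x=(y,z)$ with $z\in\mathbb R^d$. Suppose the two blocks of the subgradients are bounded by $L$ and $L'$, and those of $x^1-x^*$ by $R>0$ and $R'>0$. After rescaling $z$ by $R/R'$, we may take $\bar D=\sqrt2R$, and $L_d\le L$. The number of evaluations is

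$$O\big((LR/\epsilon)^2+d\ln(2+(LR+L'R')/\epsilon)\big).$$

The costs of the two blocks are thus added.

(iii) Let $L_i\le L_f(1+i)^{-p}$ for all $i$, where $p>0$, and let $Q\ge2$. The choice $d=\lceil(Q^2/\ln Q)^{1/(2p+1)}\rceil$ gives $O(Q^{2/(2p+1)}(\ln Q)^{2p/(2p+1)})$ evaluations.

## 5 Lower bounds

In this section $S=B(0,\bar D)$ and $x^1=0$. We allow any deterministic method, with unlimited storage, and count the evaluations until one is made at an $\epsilon$-optimal point.

Each hard objective will be a maximum of affine pieces introduced during the run. A query is answered with the current maximum and the gradient of the earliest maximal piece. If no later piece exceeds that value at the query point, the answers are those of the final objective.

We first show that the widths are the right parameters for every symmetric set of subgradients. That shattering implies oracle lower bounds was observed in [SrS12], extending [NeY79].

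**Theorem 5.1.** *Let $G\subset\mathbb R^N$ be compact, with $G=-G$ and $L_0(G)\bar D\ge2\epsilon$. Let $n_G$ be the largest integer $n\ge1$ such that*

$$2n\le(L_{n-1}(G)\bar D/\epsilon)^2 .$$

*Every deterministic method needs more than $n_G/2$ evaluations on some problem with $g_f(S)\subset G$.*

**Proof.** Let $n=n_G$. Choose $b^1,\dots,b^n\in G$ spanning a parallelepiped of maximal $n$-dimensional volume. This volume is positive because $L_{n-1}(G)>0$. Let $U_j$ be the span of the $b^i$ with $i\ne j$. By maximality,

$$\operatorname{dist}(b^j,U_j)=\max_{g\in G}\operatorname{dist}(g,U_j)\ge L_{n-1}(G).$$

Hence the dual basis $y^1,\dots,y^n$ in the span of the $b^j$ satisfies $|y^j|\le1/L_{n-1}(G)$.

For $\xi\in\{-1,1\}^n$ let $y(\xi)=-\epsilon\sum_j\xi_jy^j$. The mean of $|y(\xi)|^2$ over all $\xi$ is $\epsilon^2\sum_j|y^j|^2\le\bar D^2/2$. So $y(\xi)\in S$ for more than $2^{n-1}$ sign vectors.

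Sauer's lemma [Sau72] says that a family of more than $\sum_{i<r}\binom ni$ sign vectors realizes all sign patterns on some $r$ coordinates. We may therefore find a set $T$ of $\lceil n/2\rceil$ coordinates on which the vectors $\xi$ with $y(\xi)\in S$ realize all patterns.

At each of the first $|T|$ queries $x$, pick an unused $j\in T$ that maximizes $|\langle b^j,x\rangle|$. Introduce the piece $\xi_j\langle b^j,\cdot\rangle$, with the sign chosen to make it nonnegative at $x$. No later piece is larger at $x$. The final objective $f=\max_{j\in T}\xi_j\langle b^j,\cdot\rangle$ is nonnegative at these queries. On the other hand, the chosen signs extend to some $\xi$ with $y(\xi)\in S$, and $f(y(\xi))=-\epsilon$. □

A single method comes within a logarithmic factor of this bound without knowing $G$.

**Corollary 5.2.** *Start Algorithm 3.2 with $m=1$, and let Step 4 double both $\mu$ and $m$. Let $G$ be as in Theorem 5.1 and $L_f=L_0(G)$. On every problem with $g_f(S)\subset G$, the method stores fewer than $3200\,n_G$ linearizations and stops with $f_{\rm up}-f^*<\epsilon$ after $O(n_G\ln Q)$ evaluations.*

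**Proof.** We now have $m=\mu\bar D^2$ throughout. Before a doubling, Lemma 4.4 gives $m\le400(L_d(G)\bar D/\epsilon)^2$ with $d=\lfloor m/100\rfloor$.

If $d<n_G$, then $m<100n_G$. Otherwise the maximality of $n_G$ yields $m<400(2n_G+2)\le1600n_G$. So we always have $m<3200n_G$, and also $m\le800Q^2$.

As $m$ never decreases, (4.6) holds with its current value. Since $Q\ge2$, its right side is $O(n_G\ln Q)$. Conclude as in Theorem 4.5. □

We next show that neither term of (1.4) can be improved in order. The constructions go back to [NeY79]; we include them in the normalization needed here.

**Theorem 5.3.** *Let $d\ge1$, $0<L\le L_f$, $K=(L\bar D/\epsilon)^2$, $N\ge\max\{d,K\}$ and $Q\ge16d$. Every deterministic method needs more than*

$$\max\{K,\ (d\ln Q)/7\}$$

*evaluations on some problem with subgradients bounded by $L_f$ and with $L_d\le L$.*

**Proof.** (i) Use the last paragraph of the proof of Theorem 5.1 with $b^j=Le_j$ for $j\in T=\{1,\dots,\lfloor K\rfloor\}$, where the $e_j$ are coordinate vectors. Here every $y(\xi)$ lies in $S$. So at least $\lfloor K\rfloor+1>K$ evaluations are needed.

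(ii) Let $\|x\|=\max_{i\le d}|x_i|$, $c^0=0$, and

$$h_r=3^{-r}\bar D/\sqrt d,\qquad \ell_r=8^{-r}L_f,\qquad v_r=\ell_rh_r/4 .$$

Let $n$ be the first index with $v_n<\epsilon$. Then $24^n>Q/(4\sqrt d)\ge\sqrt Q$, so $n>(\ln Q)/7$.

We play rounds $r=0,\dots,n-1$ of $d$ queries each. Round $r$ begins by introducing the pieces of $v_r+\ell_r(\|\cdot-c^r\|-h_r)$. At a query $x$, pick an index $i\le d$, unused in this round, that maximizes $|x_i-c_i^r|$. Introduce the piece $v_r+\ell_r\xi_i\langle e_i,\cdot-c^r\rangle$, with $\xi_i=\pm1$ chosen so that $\xi_i(x_i-c^r_i)\ge0$. After the round, set $c^{r+1}=c^r-\frac12h_r\sum_i\xi_ie_i$.

At a query $x$ of round $r$, the current maximum is at least $v_r+\ell_r(\|x-c^r\|-h_r)_+$. Later pieces of the same round do not exceed the piece just introduced. For $s>r$ we have $\|c^s-c^r\|\le3h_r/4$, so at $x$ the pieces of round $s$ are at most

$$v_{r+1}+\ell_{r+1}\big[7h_r/4+(\|x-c^r\|-h_r)_+\big]\le v_r+\ell_r(\|x-c^r\|-h_r)_+ .$$

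Thus the answers are consistent, and all $dn$ queries have values at least $\epsilon$.

Finally, $\|c^n-c^{r+1}\|\le h_r/4$, so every piece of round $r$ is at most $v_r-\ell_rh_r/4=0$ at $c^n\in S$. Hence $f^*\le0$. All gradients lie in the span of $e_1,\dots,e_d$, so $L_d=0$. □

## 6 A simpler method based on space dilation

The constants in (1.4) are large. If a bound on $L_d$ is available, a more explicit method has a nearly optimal leading constant, at the price of a worse lower-order term.

It uses Shor's space dilation along subgradients [Sho79] with a small coefficient. The rank is kept bounded by the shrinking rule of [Lib13], and we account for the shrinking as in [LACL16].

**Algorithm 6.1.**

**Step 0** (*Initialization*). Choose integers $m\ge0$ and $n\ge1$, and a threshold $L>0$. Set $h=\epsilon/L$, $c=1/\sqrt n$, $W_1=0$ and $k=1$. Write $M_k=I+W_k$.

**Step 1** (*Subgradient step*). Evaluate $f(x^k)$ and $g^k=g_f(x^k)$, and stop if $g^k=0$. Set $\gamma_k=|g^k|_{M_k^{-1}}$ and $z^k=x^k-hM_k^{-1}g^k/\gamma_k$.

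**Step 2** (*Dilation*). Set $\tilde W=W_k+c\,g^k(g^k)^T/\gamma_k^2$ if $\gamma_k>L$, and $\tilde W=W_k$ otherwise.

**Step 3** (*Shrinking*). Let $\Pi_k$ be the orthogonal projector on the range of $\tilde W$. Let $\Delta_k$ be the least positive eigenvalue of $\tilde W$ if $\operatorname{rank}\tilde W=m+1$, and $\Delta_k=0$ otherwise. Set $W_{k+1}=\tilde W-\Delta_k\Pi_k$.

**Step 4** (*Projection*). Let $x^{k+1}$ minimize $|x-z^k|_{M_{k+1}}$ over $S$. Stop if $k=n$. Otherwise increase $k$ by 1 and return to Step 1.

Each $W_k$ is positive semidefinite of rank at most $m$, so it can be stored as $m$ vectors.

**Theorem 6.2.** *Let $0\le d\le m$, $L^2\ge L_d^2\,(m+1)/(m+1-d)$ and $\Lambda=\ln(1+\sqrt n\,L_f^2/L^2)$. If*

$$\sqrt n>L\bar D/\epsilon+3d\Lambda+3/2, \tag{6.1}$$

*then Algorithm 6.1 evaluates $f$ at an $\epsilon$-optimal point.*

**Proof.** Suppose $f(x^k)-f^*\ge\epsilon$ for $k=1,\dots,n$. Let $T=\{k:\gamma_k>L\}$ and $\theta_k=L/\gamma_k$.

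(i) Let $U$ attain $L_d$, and let $P$ be the orthogonal projector on $U^\perp$. If $\Delta_k>0$, then $\operatorname{tr}(P\Pi_k)\ge m+1-d$. Summing the updates gives

$$\operatorname{tr}(PW_{n+1})+(m+1-d)\sum_k\Delta_k\le c\sum_{k\in T}L_d^2/\gamma_k^2 .$$

Multiplying by $(m+1)/(m+1-d)\ge1$, we deduce that

$$\operatorname{tr}(PW_{n+1})+(m+1)\sum_k\Delta_k\le c\sum_{k\in T}\theta_k^2. \tag{6.2}$$

Each dilation raises $\ln\det M_k$ by $\ln(1+c)\ge c-c^2/2$, and each shrinking lowers it by at most $(m+1)\Delta_k$. The eigenvalues of $W_{n+1}$ are at most $ncL_f^2/L^2$. So (1.5) gives $\ln\det M_{n+1}\le d\Lambda+\operatorname{tr}(PW_{n+1})$. With (6.2), these facts yield

$$|T|(c-c^2/2)\le d\Lambda+c\sum_{k\in T}\theta_k^2 .$$

Since $\theta_k^2\le\theta_k$ on $T$, we obtain

$$\sum_{k\in T}(1-\theta_k)\le\sqrt n\,(d\Lambda+1/2). \tag{6.3}$$

(ii) Let

$$\rho_k=|x^k-x^*|^2_{M_k}/h^2,\qquad t_k=\langle g^k,x^k-x^*\rangle/(h\gamma_k).$$

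Then $\theta_k\le t_k\le\sqrt{\rho_k}$, and $\rho_1\le K:=(L\bar D/\epsilon)^2<n$. Neither shrinking nor projection increases the distance to $x^*$ in the current metric. Hence $\rho_{k+1}\le\rho_k+1-2t_k\le\rho_k-1$ for $k\notin T$. For $k\in T$,

$$\rho_{k+1}\le\rho_k+1-2t_k+c(t_k-1)^2=\rho_k-1+(1-t_k)\big[2+c(1-t_k)\big].$$

If $\rho_k\le4n$, then $t_k\le2/c$ and the bracket lies in $[0,3]$. In that case

$$\rho_{k+1}\le\rho_k-1+3(1-\theta_k)\le\rho_k+2 .$$

By induction $\rho_k\le3n$ for all $k$, so this bound holds for every $k\in T$.

(iii) Summing over $k$ and using (6.3), we get $0\le K-n+3\sqrt n\,(d\Lambda+1/2)$. Divide by $\sqrt n$ and use $K/\sqrt n\le\sqrt K$ to contradict (6.1). □

**Remark 6.3.** Fix $d$, $m$, $L_f$, $\bar D$ and $L_d>0$, and take the least admissible $L$. As $\epsilon\downarrow0$, (6.1) can be met with

$$n=(1+o(1))\,\frac{m+1}{m+1-d}\,(L_d\bar D/\epsilon)^2 ,$$

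uniformly in $N$. By Theorem 5.3, no deterministic method has a dimension-free leading constant below 1. In Example 2.1, Algorithm 6.1 with $m=2$ and $L=\sqrt3\,\epsilon$ needs only $O(\ln^2(1/\epsilon))$ evaluations.

## 7 Conclusions

We have shown that a bundle of $m$ linearizations and one aggregate can remove the $\lfloor m/100\rfloor$ worst directions from the subgradient estimate, at an additive cost of order $m\ln(2+Q)$. For large $N$, small $\epsilon$ and $m\ge100$, the resulting order is optimal among deterministic methods. On a ball, the widths determine the complexity of every compact symmetric class of subgradients up to a logarithmic factor.

Our estimates count evaluations and exact subproblem solutions. We have not analyzed inexact solutions or tested the methods numerically. Nor have we proved that storage proportional to $d$ is necessary, although the bit-complexity bounds of [BZJ23a] for the case $d=N$ point in that direction. It also remains open whether one method can combine the leading constant of Theorem 6.2 with the additive term of Theorem 4.5.

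## References

[AlM15] A. El Alaoui and M. W. Mahoney, *Fast randomized kernel ridge regression with statistical guarantees*, Adv. Neural Inf. Process. Syst. **28** (2015).

[Ans98] K. M. Anstreicher, *Towards a practical volumetric cutting plane method for convex programming*, SIAM J. Optim. **9** (1998) 190–206.

[AxL86] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. **48** (1986) 499–523.

[BZJ23a] M. Blanchard, J. Zhang and P. Jaillet, *Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal*, Proc. Conference on Learning Theory, 2023.

[BZJ23b] M. Blanchard, J. Zhang and P. Jaillet, *Memory-constrained algorithms for convex optimization*, Adv. Neural Inf. Process. Syst. **36** (2023).

[CFM75] P. M. Camerini, L. Fratta and F. Maffioli, *On improving relaxation methods by modified gradient techniques*, Math. Programming Stud. **3** (1975) 26–34.

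[DHS11] J. Duchi, E. Hazan and Y. Singer, *Adaptive subgradient methods for online learning and stochastic optimization*, J. Mach. Learn. Res. **12** (2011) 2121–2159.

[GAG21] E. Gladin, M. Alkousa and A. Gasnikov, *Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other*, Autom. Remote Control **82** (2021) 1679–1691.

[Kiw93] K. C. Kiwiel, *The efficiency of subgradient projection methods for convex nondifferentiable optimization*, Research Report 1845, INRIA, Rocquencourt, 1993.

[LACL16] H. Luo, A. Agarwal, N. Cesa-Bianchi and J. Langford, *Efficient second order online learning by sketching*, Adv. Neural Inf. Process. Syst. **29** (2016).

[Lib13] E. Liberty, *Simple and deterministic matrix sketching*, Proc. ACM SIGKDD Conference, 2013, pp. 581–588.

[LNN95] C. Lemaréchal, A. S. Nemirovskii and Yu. E. Nesterov, *New variants of bundle methods*, Math. Programming **69** (1995) 111–147.

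[LSW15] Y. T. Lee, A. Sidford and S. C. Wong, *A faster cutting plane method and its implications for combinatorial and convex optimization*, Proc. IEEE Symposium on Foundations of Computer Science, 2015; arXiv:1508.04874.

[NeY79] A. S. Nemirovskii and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Nauka, Moscow, 1979 (Russian). English transl., Wiley, New York, 1983.

[OOC26] *Optimal oracle complexity across all dimensions with quadratic work per iteration*, preprint, arXiv:2612.37288, 2026.

[Pol69] B. T. Polyak, *Minimization of unsmooth functionals*, U.S.S.R. Comput. Math. and Math. Phys. **9** (1969) 14–29.

[RoN23] A. Rodomanov and Yu. Nesterov, *Subgradient ellipsoid method for nonsmooth convex problems*, Math. Programming **199** (2023) 305–341.

[Sau72] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A **13** (1972) 145–147.

[Sho79] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Naukova Dumka, Kiev, 1979 (Russian). English transl., Springer-Verlag, Berlin, 1985.

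[SrS12] N. Srebro and K. Sridharan, *On convex optimization, fat shattering and learning*, unpublished note, 2012.

[Vai96] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Programming **73** (1996) 291–341.
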